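# Deterministic Counting for Polynomial Threshold Functions via Average-Query Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a polynomial $p$ of degree $d$, a random sample of $O(1/\varepsilon^2)$ points estimates the fraction of $x\in\{-1,1\}^n$ with $p(x)\ge0$ up to an additive error $\varepsilon$. To our knowledge, all previous deterministic algorithms take time that is superpolynomial in $n/\varepsilon$, already for $d=2$.

We give a deterministic algorithm whose time is polynomial in the input length and in $1/\varepsilon$, for every fixed $d$. It treats the prefixes of $x$ as input points and the suffixes as queries. It maintains a coreset for the *average* query, in the sense of Maalouf, Jubran, Tukan and Feldman. There are exponentially many queries, but the coreset depends only on inner products, and each inner product is a counting problem of degree $d-1$.

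The result extends to functions of several thresholds, to Markov chains and to the Gaussian measure. Applications include deterministic search, complex-weighted partition functions, and an FPTAS for absolute moments.

## 1 Introduction

Our input is a polynomial $p$ of degree at most $d$ in $n$ variables, with integer coefficients, written using $L$ bits. The Boolean function $\mathbf 1[p(x)\ge0]$ is called a *polynomial threshold function* (PTF). For $d=1$ it is a halfspace. For $d=2$ it may test, e.g., whether a cut in a weighted graph exceeds a given value. For an error parameter $\varepsilon\in(0,1/2]$, we wish to compute a number $z$ such that
$$\Big|\,z-\Pr_{x\in\{-1,1\}^n}[p(x)\ge0]\,\Big|\le\varepsilon. \tag{1}$$

**Additive error.** Exact computation is #P-hard even for $d=1$. For $d=2$ it is NP-hard to decide whether the probability is zero, by the cut example. Hence no multiplicative approximation is possible unless P = NP. The guarantee (1), in contrast, is immediate by sampling. This makes it a basic test case for unconditional derandomization.

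**Pseudorandom generators.** One approach is to enumerate the seeds of a generator. The generator of Meka and Zuckerman [MZ13] gives time $n^{(1/\varepsilon)^{O(d)}}$, and Kane [Kan12] improved the power of $1/\varepsilon$ in the exponent. For small $\varepsilon$ it is better to view a PTF as a threshold of $S=n^{O(d)}$ AND gates. Following [LVW93], Servedio and Tan [ST18] fool such circuits with seed length $2^{O(\sqrt{\log S})}+\mathrm{polylog}(1/\varepsilon)$. At $\varepsilon=1/n$, none of these bounds gives even quasi-polynomial time.

**Algorithms that read the polynomial.** For $d=1$ there is a deterministic FPTAS [GKM+11]. For $d=2$, De, Diakonikolas and Servedio [DDS13] obtain (1) in time $\mathrm{poly}(n,L)\cdot2^{\mathrm{poly}(1/\varepsilon)}$. Their time is fully polynomial if no variable is influential, or if the measure is Gaussian; see [DDS14] for several quadratics. For general $d$, De and Servedio [DS14] obtain time $C(d,\varepsilon)\cdot\mathrm{poly}(n^d,L)$, where the bound on $C$ is at least exponential in $1/\varepsilon$. See [ST21] for other trade-offs. For $d\ge2$ these algorithms pass to Gaussian space through a regularity lemma, a step that we avoid.

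**Average-query coresets.** Let $P$ be a set of points with a distribution $w$, let $Q$ be a finite set of queries, and let $f:P\times Q\to\mathbb R$ be a loss function. A classical $\varepsilon$-sample approximates the weighted loss of every query. Maalouf, Jubran, Tukan and Feldman [MJTF20] ask only for a sparse weights function $u$ such that
$$\sum_{y\in Q}\Big(\sum_{x\in P}\big(w(x)-u(x)\big)f(x,y)\Big)^2\le\varepsilon^2. \tag{2}$$
They call it an $(\varepsilon,\|\cdot\|_2)$-sample, and observe that (2) asks to approximate the mean of the loss vectors $(f(x,y))_{y\in Q}$. If these vectors lie in the unit ball, the Frank–Wolfe algorithm [Cla10] finds such a sample deterministically. Its size is $O(1/\varepsilon^2)$, whatever the number of queries. This is the idea on which we build.

## 2 Problem Statement: Counting as Data Summarization

Suppose that we reveal the coordinates one at a time, and keep a weighted set of prefixes. Each new coordinate doubles the set, so it must be reduced again. A prefix $x$ matters only through the values $p(x,y)$ over the suffixes $y$, so the suffixes are the natural queries.

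A worst-case guarantee over these queries is hard to work with. It is NP-hard even to decide whether one prefix has a non-zero loss $\mathbf 1[p(x,y)\ge0]$ on some query. However, the answer in (1) is itself an average over suffixes, so a guarantee of the form (2) suffices.

The remaining obstacle is that the construction of [MJTF20] reads the loss vectors, whose length here is exponential. We thus ask: **(i) Can an average-query coreset of the prefixes be computed without enumerating the suffixes? (ii) Can (1) be obtained deterministically in time $\mathrm{poly}(n,L,1/\varepsilon)$ for every fixed degree?**

## 3 Our contribution

The answer to both questions is yes. The main results are the following deterministic algorithms.

(i) For a positive definite function $\varphi$ and a vector-valued polynomial $p$ of fixed degree, we estimate $\mathbb E\,\varphi(p(x))$ up to $\pm\varepsilon$ in fully polynomial time. Here $x$ may come from any explicitly given product distribution or Markov chain; see Theorem 5.2.

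(ii) We obtain (1) in time $(nL/\varepsilon)^{O(2^d)}$, with no assumption on the coefficients or influences. The time remains polynomial for any Boolean function of a constant number of PTFs; see Theorem 6.2 and Corollary 6.3.

**Applications.** For fixed $d$ we obtain deterministic, fully polynomial algorithms for:

(i) The Gaussian measure, or the volume inside $[0,1]^n$, of a set defined by a constant number of polynomial inequalities.

(ii) Finding a satisfying assignment of a PTF that accepts an $\varepsilon$-fraction of its inputs.

(iii) A $(1\pm\varepsilon)$-approximation of the absolute moments $\mathbb E|p(x)|^r$. The algorithms of [DDS13, DS14] for this task are not polynomial in $1/\varepsilon$.

(iv) Additive estimates for systems of equations over arbitrary moduli, and for partition functions with complex weights in the unit disc.

**Table 1: Deterministic algorithms with additive error $\varepsilon$.** Factors that are polynomial in $L$ are omitted from the earlier results. For constant $\varepsilon$ and large $d$, the exponent of $n$ in [DS14] is smaller than ours.

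| Degree | Measure | Time | Citation |
|---|---|---|---|
| $1$ | Boolean | $\mathrm{poly}(n/\varepsilon)$ | [GKM+11] |
| $2$ | Gaussian | $\mathrm{poly}(n/\varepsilon)$ | [DDS13] |
| $2$ | Boolean | $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$ | [DDS13] |
| $d$ | Boolean | $n^{(1/\varepsilon)^{O(d)}}$ | [MZ13] |
| $d$ | both | $C(d,\varepsilon)\,n^{O(d)}$ | [DS14] |
| $d$ | Boolean | $\exp\big(2^{O(\sqrt{d\log n})}+\mathrm{polylog}(1/\varepsilon)\big)$ | [ST18] |
| any fixed $d$ | both | $\mathrm{poly}(nL/\varepsilon)$ | this paper |

**Related techniques.** Several ingredients besides [MJTF20] are known.

- Alternately extending and reducing a sample space appears in [KM94].
- Frank–Wolfe with fixed steps, run through inner products, is kernel herding [CWS10, BLO12]. Its tolerance to inexact steps is standard [Jag13].
- The closest algorithm to ours is sequential kernel herding [LLB15]. It resamples a particle filter by Frank–Wolfe, using an explicit kernel on the state space.
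- Lowering a degree by Cauchy–Schwarz is Weyl's differencing. It appears in [BNS92] and in generators for polynomials over finite fields [BV10, Vio09], with a similar loss of $2^d$.
- The logarithmic cost of a threshold in Lemma 6.1 reflects the classical bound for triangular truncation [KP70].

The new step is to use the average over all suffixes as the inner product, and to compute it by a recursive call to the same algorithm.

## 4 Preliminaries

**Notations.** We write $[q]=\{1,\dots,q\}$. A *distribution vector* has non-negative entries that sum to one. Lists may contain repetitions, and each entry has its own weight. In every statement, $L$ is the bit length of the input, $\varepsilon\in(0,1/2]$, and time is counted in bit operations.

**Adaptations.** We replace the uniform distribution and the polynomial by two more general objects.

**Definition 4.1 (chain).** A *chain* $\mathcal C=(x_0;T_1,\dots,T_n)$ of length $n\ge0$ consists of a start state $x_0\in[q]$ and rational stochastic $q\times q$ matrices $T_t$. It generates $x\in[q]^n$ with probability $\prod_tT_t(x_{t-1},x_t)$. Its *suffix chain* at time $t$ and state $s$ is $\mathcal C^{t,s}=(s;T_{t+1},\dots,T_n)$.

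Product distributions are the chains in which each $T_t$ has identical rows. We denote by $\mathrm{last}(x)$ the last symbol of a string $x$, and let it be $x_0$ for the empty string.

**Definition 4.2 (local map).** A map $p:[q]^n\to\mathbb Z^k$ is *$d$-local* if it is given as a sum of explicit tables, each depending on at most $d$ coordinates.

A polynomial of degree $d$ on the cube is $d$-local, with one table per monomial. A $0$-local map is constant.

**Observation 4.3.** Let $p$ be $d$-local with $d\ge1$, and let $x,x'\in[q]^t$. Then $y\mapsto p(x,y)-p(x',y)$ is $(d-1)$-local. It needs no more tables than $p$, and the largest entry grows by at most one bit.

Indeed, a table that involves none of the first $t$ coordinates cancels. Every other table involves at most $d-1$ of the remaining coordinates.

**From values to vectors.** We will represent the values of $p$ by unit vectors whose inner products depend only on differences.

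**Definition 4.4 (kernel).** A function $\varphi:\mathbb Z^k\to\mathbb R$ is a *kernel* if, for every finite $Z\subset\mathbb Z^k$, there are unit vectors $\Phi(z)$, $z\in Z$, in a real inner product space with
$$\langle\Phi(z),\Phi(z')\rangle=\varphi(z-z').$$
We assume that $\varphi(z)$ can be computed up to $\pm2^{-r}$ in time polynomial in $r$, in $L$ and in the length of $z$.

Our main example is the *tent*. For positive integers $M=(M_1,\dots,M_k)$, let
$$\Lambda_M(z)=\prod_{i=1}^k\max\Big\{0,\,1-\frac{|z_i|}{M_i}\Big\}.$$
To see that it is a kernel, take $\Phi(z)$ to be the indicator vector of the box $z+[M_1]\times\dots\times[M_k]$, scaled to unit norm.

## 5 Coreset Construction for Implicit Queries

We first summarize vectors that are accessible only through approximate inner products; see Algorithm 1. We then supply these inner products recursively; see Algorithm 2.

**Algorithm 1: GREEDY$(G,w,m)$**

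*Input:* A matrix $G\in\mathbb Q^{N\times N}$, a distribution vector $w\in\mathbb Q^N$, and an integer $m\ge1$.

*Output:* Indices that satisfy Theorem 5.1.

1. For $j=0,\dots,m-1$, let $i_{j+1}$ be the smallest $i\in[N]$ that minimizes
$$\sum_{l=1}^jG_{i_l,i}-j\sum_{r=1}^Nw_rG_{r,i}.$$
2. Return $i_1,\dots,i_m$.

**Theorem 5.1 (Coreset from approximate inner products).** Let $v_1,\dots,v_N$ be unit vectors in a real inner product space. Suppose that $|G_{i,j}-\langle v_i,v_j\rangle|\le1/m$ for all $i,j$. Then the output of GREEDY$(G,w,m)$ satisfies
$$\Big\|\frac1m\sum_{l=1}^mv_{i_l}-\sum_{i=1}^Nw_iv_i\Big\|^2\le\frac8m.$$

The matrix $G$ need not be symmetric or positive semidefinite. In the next algorithm, the kernel $\varphi$ is the same in all recursive calls.

**Algorithm 2: ESTIMATE$(\mathcal C,p,d,a)$**

*Input:* A chain $\mathcal C$ of length $n$, a $d$-local map $p$, and an integer $a\ge1$.

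*Output:* A number that satisfies Theorem 5.2.

1. If $d=0$ or $n=0$, then $p$ is constant. Let $S_n$ consist of an arbitrary string of $[q]^n$ with weight $u=1$, and go to Line 4.
2. Set $m:=32n^2a^2$. Let $S_0$ consist of the empty string with weight $u=1$.
3. For $t=1,\dots,n$, start from an empty list $S_t$, and for every $s\in[q]$ do:
   - (a) Set $\pi:=\sum_{x\in S_{t-1}}u(x)\,T_t(\mathrm{last}(x),s)$. If $\pi=0$, skip this $s$.
   - (b) *Extend.* Let $P$ be the list of strings $xs$ for $x\in S_{t-1}$, with weights $w(xs):=u(x)\,T_t(\mathrm{last}(x),s)/\pi$.
   - (c) *Recurse.* For all $x,x'\in P$, set
   $$G_{x,x'}:=\text{ESTIMATE}\big(\mathcal C^{t,s},\ p(x,\cdot)-p(x',\cdot),\ d-1,\ m\big).$$
   - (d) *Reduce.* Append to $S_t$ the $m$ strings of $P$ chosen by GREEDY$(G,w,m)$, each with weight $u=\pi/m$.
4. Compute $\sum_{x\in S_n}u(x)\varphi(p(x))$ up to $\pm1/(4a)$, and return the nearest multiple of $1/(4a)$.

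**Theorem 5.2 (Kernel averages).** Let $\varphi$ be a kernel on $\mathbb Z^k$, let $\mathcal C$ be a chain of length $n\ge1$, and let $p:[q]^n\to\mathbb Z^k$ be $d$-local. Let $z$ be the output of ESTIMATE$(\mathcal C,p,d,a)$. Then

(i) $\big|z-\mathbb E_{x\sim\mathcal C}\,\varphi(p(x))\big|\le1/a$, and

(ii) $z$ is computed in $(2nqa)^{O(2^d)}L^{O(1)}$ time.

## 6 From Kernels to Thresholds

A threshold is not a kernel, and $p$ may take exponentially many values. However, a threshold is exactly a combination of shifted tents, with one tent per bit.

**Lemma 6.1.** For every integer $b\ge1$ and every integer $z\le2^b$,
$$\mathbf 1[z\ge1]=\Lambda_{2^b}(z-2^b)+\frac12\sum_{j=0}^{b-1}\Lambda_{2^j}(z-2^j).$$

Since this is an identity, we need no anti-concentration of $p$ near the threshold.

**Theorem 6.2 (Functions of thresholds).** Let $\mathcal C$ be a chain of length $n\ge1$. Let $p=(p_1,\dots,p_k)$ be $d$-local, and let $b\ge1$ be an integer with $|p_i(x)|<2^b$ for all $i$ and $x$. Let $g:\{0,1\}^k\to\{0,1\}$ be given by its truth table. Then
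$$\Pr_{x\sim\mathcal C}\Big[g\big(\mathbf 1[p_1(x)\ge0],\dots,\mathbf 1[p_k(x)\ge0]\big)=1\Big]$$
can be computed deterministically up to $\pm\varepsilon$ in time
$$\big(nq(2b+2)^k/\varepsilon\big)^{O(2^d)}L^{O(1)}.$$

On the cube, $|p(x)|$ is at most the sum of the absolute values of the coefficients, which is less than $2^L$. Substituting $q=2$, $k=1$ and $b=L$ gives our main result.

**Corollary 6.3 (Counting for PTFs).** For every integer polynomial $p$ of degree at most $d$, a number $z$ that satisfies (1) can be computed deterministically in $(nL/\varepsilon)^{O(2^d)}$ time.

## 7 Applications

In this section $d$ is fixed. *Efficiently* means deterministically, in time $\mathrm{poly}(n,L,1/\varepsilon)$.

**Continuous measures.** A line parallel to an axis meets a set defined by a few polynomials in a few intervals. This allows us to discretize the coordinates one by one.

**Corollary 7.1.** Fix $k$. Let $A\subseteq\mathbb R^n$ be a Boolean combination of $k$ inequalities $p_i(x)\ge0$, where each $p_i$ is an integer polynomial of degree at most $d$. The standard Gaussian measure of $A$, and the volume of $A\cap[0,1]^n$, can be computed efficiently up to $\pm\varepsilon$.

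**Search.** The method of conditional expectations needs accuracy of order $\varepsilon/n$, which is now affordable.

**Corollary 7.2.** Fix $k$. If the event in Theorem 6.2 has probability at least $\varepsilon$, then a string that lies in it and has positive probability can be found efficiently.

**Absolute moments.** Here the additive guarantee yields a multiplicative one.

**Corollary 7.3.** Fix an integer $r\ge1$. For an integer polynomial $p$ of degree at most $d$ and uniform $x\in\{-1,1\}^n$, the moment $\mathbb E|p(x)|^r$ can be computed efficiently up to a factor of $1\pm\varepsilon$.

**Equations and partition functions.** In the next result the number of equations or factors is unrestricted. For constant-size finite fields with the uniform distribution, estimates as in (i) were known [Vio09, Wil18].

**Corollary 7.4.** For $x$ drawn from a given chain, the following can be computed efficiently up to $\pm\varepsilon$:

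(i) The probability that $p_i(x)\in M_i\mathbb Z$ for all $i\in[k]$, where $p$ is $d$-local and the integers $M_i\ge0$ are given in binary.

(ii) $\mathbb E\prod_{j=1}^Jf_j(x)$, where each $f_j$ is a table on at most $d$ coordinates, with entries in $\mathbb Q+\mathrm i\mathbb Q$ of modulus at most $1$.

Part (ii) includes the normalized Ising partition function with arbitrary imaginary couplings, after rational approximation of its factors.

**Permutation tests.** A uniform binary string with exactly $h$ ones is generated by a chain whose state is the last bit and the number of ones so far. Theorem 6.2 thus applies to random splits of a sample into two groups of given sizes. In particular, it efficiently estimates the p-value of a two-sample permutation test whose statistic is a rational polynomial of fixed degree in the group labels.

## 8 Conclusions and Future Work

Additive approximate counting for PTFs of any fixed degree has a deterministic, fully polynomial algorithm. Averaging over the queries is used twice: it bounds the error of the final count, and it turns the construction of the coreset into a counting problem of lower degree.

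The exponents are large, and we make no claim of practical efficiency. We do not know whether the exponent $O(2^d)$ can be made polynomial in $d$. Our algorithm also reads $p$, so it does not give a pseudorandom generator of seed length $O_d(\log(n/\varepsilon))$.

## Appendix A: Proof of Theorem 5.1

Let $\mu=\sum_iw_iv_i$ and $e_j=\sum_{l\le j}(v_{i_l}-\mu)$, so that $e_0=0$. For every $i$, the expression minimized in step $j$ differs from $\langle e_j,v_i\rangle$ by at most $2j/m$.

The $w$-average of $\langle e_j,v_i\rangle$ is $\langle e_j,\mu\rangle$, so some $i$ satisfies $\langle e_j,v_i\rangle\le\langle e_j,\mu\rangle$. The chosen index therefore satisfies
$$\langle e_j,\,v_{i_{j+1}}-\mu\rangle\le\frac{4j}m.$$
Since $\|v_{i_{j+1}}-\mu\|\le2$, we get
$$\|e_{j+1}\|^2\le\|e_j\|^2+\frac{8j}m+4.$$
Summing over $j=0,\dots,m-1$ gives $\|e_m\|^2\le4(m-1)+4m\le8m$. Dividing by $m^2$ proves the theorem. ∎

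## Appendix B: Proof of Theorem 5.2

**Proof of (i).** We use induction on $d$, for all chains of length $n\ge0$ and all $a$. If $d=0$ or $n=0$, the only error is that of Line 4, which is at most $1/(4a)+1/(8a)$. Assume now that $d,n\ge1$.

For a string $x\in[q]^t$, define
$$h(x)=\mathbb E_{y\sim\mathcal C^{t,\mathrm{last}(x)}}\,\varphi(p(x,y)),\qquad H_t=\sum_{x\in S_t}u(x)h(x).$$
Then $H_0$ is the desired expectation, and $H_n$ is the sum in Line 4. We will show that $|H_t-H_{t-1}|\le1/(2na)$ for every $t\in[n]$.

Fix $t$. Write $\pi_s,P_s,w_s$ for the values of $\pi,P,w$ in the iteration of state $s$. Sums over $s$ range over the states that are not skipped. The weights in $S_{t-1}$ sum to one, by induction on $t$. Hence $\sum_s\pi_s=1$, and each $w_s$ is a distribution vector.

*Extension is exact.* Conditioning on the next symbol gives $h(x)=\sum_{s\in[q]}T_t(\mathrm{last}(x),s)\,h(xs)$ for $x\in[q]^{t-1}$. Therefore
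$$H_{t-1}=\sum_s\pi_s\sum_{x\in P_s}w_s(x)h(x). \tag{3}$$

*The loss vectors.* Fix $s$, and let $\nu$ be the distribution of $\mathcal C^{t,s}$ on $[q]^{n-t}$. Apply Definition 4.4 to the finite set $p([q]^n)\cup\{0\}$ to obtain $\Phi$. For $x\in P_s$, define the concatenated vectors
$$v_x=\Big(\sqrt{\nu(y)}\,\Phi(p(x,y))\Big)_{y\in[q]^{n-t}},\qquad v_*=\Big(\sqrt{\nu(y)}\,\Phi(0)\Big)_{y\in[q]^{n-t}}.$$
These are unit vectors. In the language of (2), $v_x$ is the loss vector of $x$, and a query is a suffix together with a coordinate of $\Phi$. All strings in $P_s$ end with $s$, so
$$\langle v_x,v_*\rangle=h(x), \tag{4}$$
$$\langle v_x,v_{x'}\rangle=\mathbb E_{y\sim\nu}\,\varphi\big(p(x,y)-p(x',y)\big). \tag{5}$$

*Reduction has a small error.* By Observation 4.3, the map inside $\varphi$ in (5) is $(d-1)$-local. By the induction hypothesis, Line 3(c) computes (5) up to $\pm1/m$. Let $x^1,\dots,x^m$ be the strings chosen in Line 3(d). Then
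$$\Big|\frac1m\sum_{l}h(x^l)-\sum_{x\in P_s}w_s(x)h(x)\Big|\le\Big\|\frac1m\sum_lv_{x^l}-\sum_{x\in P_s}w_s(x)v_x\Big\|\le\sqrt{\frac8m}=\frac1{2na}, \tag{6}$$
where the first inequality is by (4) and Cauchy–Schwarz, and the second is by Theorem 5.1.

Multiplying (6) by $\pi_s$, summing over $s$, and using (3) gives $|H_t-H_{t-1}|\le1/(2na)$. Thus $|H_n-H_0|\le1/(2a)$. Line 4 adds an error of at most $3/(8a)$, which proves (i).

**Proof of (ii).** Let $n$ and $a$ be the parameters of the top call. Put $c=32n^2$, $a_0=a$ and $a_{j+1}=ca_j^2$, so that
$$ca_j=(ca)^{2^j}.$$
Chains only become shorter, so a call at depth $j$ has accuracy parameter at most $a_j$. If $j<d$, it uses $m\le a_{j+1}$, and each of its lists $S_t$ and $P$ has at most $qa_{j+1}$ entries. The number of calls it makes directly is thus at most
$$nq\,(qa_{j+1})^2\le q^3(ca)^{2^{j+2}}.$$
Calls at depth $d$ make no further calls. Since $\sum_{j<d}2^{j+2}<2^{d+2}$, the total number of calls is at most
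$$(d+1)\,q^{3d}\,(32n^2a)^{2^{d+2}}. \tag{7}$$

It remains to bound the lengths of the numbers in a call.

- By Observation 4.3, the number of tables does not grow, and the largest entry grows by at most $d$ bits in total.
- By induction on $t$, the total weight of the strings in $S_t$ that end with $s$ is exactly the probability that the chain of this call is in state $s$ at time $t$. This probability has $L^{O(1)}$ bits, and each such string has this probability divided by $m$ as its weight.
- The entries of $G$ are multiples of $1/(4m)$ in $[-2,2]$.

The work of a call outside its recursive calls is therefore polynomial in $L,n,q,d$ and $a_d\le(ca)^{2^d}$. Multiplying by (7) proves (ii). ∎

## Appendix C: Proofs of Lemma 6.1 and Theorem 6.2

**Proof of Lemma 6.1.** For real $z$, let $\tau_j(z)=\max\{0,1-|z-2^j|/2^j\}$ and $R=\tau_b+\frac12\sum_{j<b}\tau_j$. Every $\tau_j$ vanishes for $z\le0$, and hence so does $R$.

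Let $0\le i\le b$. We have $\tau_j(2^i)=0$ for $j<i$, and $\tau_j(2^i)=2^{i-j}$ for $j\ge i$. Thus
$$R(2^i)=2^{i-b}+\frac12\sum_{j=i}^{b-1}2^{i-j}=1.$$
The breakpoints of $\tau_j$ are $0$, $2^j$ and $2^{j+1}$, so $R$ is affine between consecutive powers of two. Hence $R=1$ on $[1,2^b]$. ∎

**Proof of Theorem 6.2.** Fix a pattern $\sigma\in g^{-1}(1)$. Let $z_i=p_i+1$ if $\sigma_i=1$, and $z_i=-p_i$ otherwise. Then $z_i(x)\le2^b$ for all $x$. The indicator that the $k$ thresholds have pattern $\sigma$ is $\prod_i\mathbf 1[z_i(x)\ge1]$.

Apply Lemma 6.1 to each factor and expand. This gives $(b+1)^k$ terms of the form
$$\gamma\,\Lambda_M\big(z(x)-M\big),\qquad M=(2^{j_1},\dots,2^{j_k}),\quad0<\gamma\le1.$$
Summing over $\sigma$ writes the indicator of the event exactly as a sum of at most $N=(2b+2)^k$ such terms.

In each term, $\Lambda_M$ is a kernel and $x\mapsto z(x)-M$ is $d$-local. We estimate each expectation by Theorem 5.2 with $a=\lceil N/\varepsilon\rceil$. The total error is at most $N/a\le\varepsilon$, and the time is as claimed. ∎

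## Appendix D: Proofs of the Applications

**Proof of Corollary 7.1.** Let $F$ be the distribution function of one coordinate, and let $q=\lceil4n(2kd+1)/\varepsilon\rceil$. For each $j\in[q]$, choose a dyadic rational $r_j$ with
$$(j-1)/q<F(r_j)<j/q.$$
Both densities are at most $1$, so such points exist with $O(\log q)$ bits. They are found in $\mathrm{poly}(q)$ time by evaluating $F$ numerically. The uniform distribution on $r_1,\dots,r_q$ agrees with the original one up to $1/q$ on every half-line, and thus up to $2/q$ on every interval.

Fix all coordinates but one. The restricted polynomials that are not identically zero have at most $kd$ roots in total. The section of $A$ is therefore a disjoint union of at most $2kd+1$ intervals, where single points count as intervals. Replacing the coordinates one at a time by their discrete versions changes the measure of $A$ by at most
$$2n(2kd+1)/q\le\varepsilon/2.$$
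After clearing denominators, the polynomials form a $d$-local map on $[q]^n$ with tables of polynomial size. Theorem 6.2 with error $\varepsilon/2$ completes the proof. ∎

**Proof of Corollary 7.2.** We fix the symbols in order. Given the current prefix, consider every next state of positive transition probability. For each, estimate the conditional probability of the event up to $\pm\varepsilon/(4n)$. This is an instance of Theorem 6.2 on a suffix chain, or a direct evaluation at the last step. Choose a state with the largest estimate.

The current conditional probability is an average of the candidates' probabilities, so it decreases by at most $\varepsilon/(2n)$. After $n$ steps it is at least $\varepsilon/2$. It is then either $0$ or $1$, so it is $1$. ∎

**Proof of Corollary 7.3.** We use two consequences of hypercontractivity [O'D14, Theorems 9.21 and 9.22]. For a polynomial of degree at most $d$ on the uniform cube,
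$$\|p\|_s\le(s-1)^{d/2}\|p\|_2\quad(s\ge2),\qquad\|p\|_2\le e^d\|p\|_1.$$
Let $Z=|p(x)|^r$ and $B=\mathbb EZ^2=\mathbb E\,p^{2r}$. Since $\|p\|_1\le\|p\|_r$, these inequalities give $\sqrt B\le C\,\mathbb EZ$ for the constant $C=\lceil(e\sqrt{2r-1})^{dr}\rceil$.

We compute $B$ exactly by expanding $p^{2r}$. If $B=0$, we return $0$. Otherwise choose a rational $\sigma\in[\sqrt B,2\sqrt B]$, let $J=\lceil6C/\varepsilon\rceil$, and put
$$Z'=\frac\sigma J\sum_{j=1}^{J^2}\mathbf 1[Z\ge j\sigma/J].$$
If $Z<J\sigma$, then $0\le Z-Z'\le\sigma/J$. Otherwise $0\le Z-Z'\le Z^2/(J\sigma)$. Hence $|\mathbb EZ-\mathbb EZ'|\le2\sigma/J$.

Each event $Z\ge j\sigma/J$ has the form $|p(x)|\ge\theta_j$, for an integer $\theta_j$ that is found by binary search. It is a function of two PTFs, so Theorem 6.2 estimates its probability up to $\pm1/J^2$. This adds an error of at most $\sigma/J$. The total error is at most $3\sigma/J\le\varepsilon\,\mathbb EZ$. ∎

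**Proof of Corollary 7.4.** (i) Let $H=M_1\mathbb Z\times\dots\times M_k\mathbb Z$. The function $\mathbf 1[z\in H]$ is a kernel, as we see by assigning orthonormal vectors to the cosets of $H$. Apply Theorem 5.2.

(ii) Let $M=4\lceil4J/\varepsilon\rceil$, and consider the points
$$\exp\big((2\pi\mathrm i\alpha-\beta)/M\big),\qquad\alpha\in\{0,\dots,M-1\},\quad\beta\in\{0,\dots,M^2\}.$$
Consecutive radii differ by at most $1/M$, and the smallest radius is $e^{-M}\le1/M$. Every point of the unit disc is thus within $(1+\pi)/M$ of this grid.

By exhaustive search with numerical accuracy $1/M$, replace every table entry by a grid point at distance at most $8/M$. All factors remain in the unit disc, so their product changes by at most $8J/M\le\varepsilon/2$.

Let $\alpha(x)$ and $\beta(x)\ge0$ be the sums of the grid indices over the $J$ factors. The map $(\alpha,\beta)$ is $d$-local. Define
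$$\varphi(z_1,z_2)=\cos(2\pi z_1/M)\,e^{-|z_2|/M}=\mathbb E\cos\big((2\pi z_1+\xi z_2)/M\big),$$
where $\xi$ is a standard Cauchy variable. This is a kernel: take $\Phi(z)$ to be the random unit vector in $\mathbb R^2$ with angle $(2\pi z_1+\xi z_2)/M$, and use the expected dot product as the inner product.

The real part of the rounded product is $\varphi(\alpha(x),\beta(x))$, and its imaginary part is $\varphi(\alpha(x)-M/4,\beta(x))$. Estimating each expectation up to $\pm\varepsilon/4$ by Theorem 5.2 completes the proof. ∎
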